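# A Canonical Ramsey Theorem for Randomized Algorithms on Trees and an 'Online Learning or Memorization' Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Fioravanti, Hanneke, Moran, Schefler and Tsubari proved Ramsey theorems for binary trees. They deduced that, on some deep subtree, the probability that a learner gives a test point a particular label depends only on comparisons. We ask what the *entire output* of a randomized algorithm looks like on a well-chosen subtree, with no assumption on the output space.

We show that every randomized algorithm is, on some deep subtree, nearly equivalent to a mechanism that does two things. It publishes some input vertices and some of their common ancestors, and it plants a finite pattern in a table of independent noise. This is a randomized counterpart of the Erdős–Rado canonical Ramsey theorem.

Two consequences follow for every class of infinite Littlestone dimension, partial or total, over any label space. First, on a suitable diffuse distribution, a training instance can be decoded exactly from any learner of error $\alpha$, with probability essentially at least $1-2\alpha$. Second, every $(\epsilon,\delta)$-private learner with $m$ examples has error at least $\frac1{2(m+1)}\sum_{j=0}^m(1-j\delta)_+$. The class of branches attains this bound for all $m$, $\epsilon$ and $\delta$.

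## 1 Introduction

**Canonical Ramsey Theory.** Ramsey's theorem requires a bound on the number of colors. Erdős and Rado [13] found what remains true without one: on a large subset, any coloring of increasing $m$-tuples records a fixed set of coordinates and forgets the others. In the language of algorithms, every deterministic algorithm has a large subdomain on which it only publishes some of its inputs, perhaps in encoded form.

**Ramsey Theory and Differential Privacy.** Ramsey arguments were used in private learning by Bun [9] and by Alon, Livni, Malliaris and Moran [4], who proved lower bounds for thresholds. Partial classes and classes with infinitely many labels can have infinite Littlestone dimension without containing many thresholds. Fioravanti et al. [15] therefore proved Ramsey theorems for the Littlestone trees themselves, and concluded that private learnability implies online learnability in these settings too. Hanneke et al. [17] extended the method to list learning.

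Each of these arguments regularizes a few numbers attached to the algorithm, such as the probability of a label at one test point. An attacker, however, sees the whole output.

**Randomized Algorithms: Beyond Single Predictions.** The Erdős–Rado list is incomplete for randomized algorithms. Given a point $x$, an algorithm can output one random bit for every point of the domain, with a bias at $x$, as in the basic form of RAPPOR [14]. Given $m$ points, it can output a random graph with a clique planted on them. Neither output identifies an input point, yet both depend on the input on every subdomain. On a tree, an algorithm can also publish the common ancestor of two inputs without publishing either one. This leads to our question.

> *Which behaviors of a randomized algorithm cannot be removed by passing to a subtree?*

**Our Contribution.** We prove that publishing and planting account for all of them. We then show that planting does not help to label fresh points of a Littlestone tree, so a learner's advantage over guessing comes from examples that can be decoded from its hypothesis. This gives a direct attack on learners of Littlestone trees. The proof in [15] goes through the interior point problem, and its authors report that they could not find a direct attack. Our attack also determines the optimal private error exactly.

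**Organization.** We state the results and discuss earlier work below. Section 2 outlines the arguments and Section 3 collects the tools. Section 4 proves the Ramsey theorem, and Section 5 proves its consequences for learning.

### 1.1 Main Results

#### 1.1.1 Canonical Forms on Trees

Let $T_n$ be the complete binary tree of depth $n$. As in [15], a *subtree of depth $d$* is a copy of $T_d$ that preserves the left and right descendant relations. A set of vertices is *closed* if it contains the lowest common ancestor of any two of its elements. The empty set is closed.

Fix $m$ and a finite set $\Sigma$ of *tags*, which may encode labels. An *input* on a tree $T$ is a tuple $S\in(T\times\Sigma)^m$. Its *closure* $\bar S$ is the smallest closed set containing its vertices, so $|\bar S|\le 2m-1$. Two inputs have the same *type* if an isomorphism between their closures carries one to the other, keeping the tags. An *algorithm* assigns to each input a probability distribution on an arbitrary measurable space.

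Two colorings are the same up to renaming if each is a function of the other. The analogue for randomized maps is due to Blackwell [7] and Le Cam [21].

**Definition 1 (Equivalence).** Algorithms $\mathcal A$ and $\mathcal M$ are *$\eta$-equivalent* on a set of inputs if there are randomized maps $\mathsf F,\mathsf G$, which do not see the input, such that every $S$ in the set satisfies
$$\mathrm{TV}\big(\mathsf F(\mathcal A(S)),\mathcal M(S)\big)\le\eta,\qquad \mathrm{TV}\big(\mathsf G(\mathcal M(S)),\mathcal A(S)\big)\le\eta .$$

**Definition 2 (Canonical Mechanism).** A *canonical mechanism with alphabet $[q]$*, run on a finite tree $T$, outputs a closed set $B$ and a table $\xi$. The table has an entry $\xi_C\in[q]$ for every closed $C\subseteq T$. On input $S$:

1. The set $B\subseteq\bar S$ and the entries $(\xi_C)_{C\subseteq\bar S}$ are drawn jointly, from a distribution that depends only on the type of $S$.
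2. All other entries are independent and uniform.

Item 1 means that the isomorphism between two inputs of the same type carries one distribution to the other. A canonical mechanism is thus specified by finitely many probabilities, independently of $T$. We say that it *publishes* the vertices of $B$. The entry $\xi_\emptyset$ can hold a randomized function of the type. The biased-bit example uses entries indexed by single vertices, and the planted clique uses entries indexed by closures of pairs.

> **Theorem A (Canonical Ramsey for Randomized Algorithms).** For every $m$, finite $\Sigma$, $\eta>0$ and function $d:\mathbb N\to\mathbb N$, there is an $n$ with the following property. For every algorithm $\mathcal A$ on $T_n$ there are an integer $q$, a canonical mechanism $\mathcal M$ with alphabet $[q]$, and a subtree $T'$ of depth $d(q)$, such that $\mathcal A$ and $\mathcal M$ are $\eta$-equivalent on all inputs from $T'$.

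The proof is in Section 4.

**Remark 1 (No Further Simplification).** If the inputs of a canonical mechanism are confined to a subtree, the entries not contained in that subtree are pure noise. The restriction is therefore $0$-equivalent to the same mechanism run on the subtree. So every mechanism on the list survives all further restrictions.

**Remark 2 (The Depth Function).** A symbol from a huge alphabet could mark a vertex as effectively as publishing it. The function $d$ lets the subtree be arbitrarily deep compared with $q$, which keeps the two operations distinct.

**Remark 3 (Ordered Sets).** Apply Theorem A to an algorithm that reads only the levels of its inputs, and keep the leftmost branch of $T'$. This gives the same theorem for linearly ordered domains, where every set is closed and types are order patterns. We have not found even this case in the literature.

#### 1.1.2 Infinite Littlestone Dimension Forces Memorization

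The *error* $\mathrm{err}(\mathcal A)$ of a learner is the supremum of its expected population loss over realizable distributions. A class *has $s$ independent trees* if, for every depth, there are $s$ mistake trees of that depth such that any choice of one branch from each is realized by a single concept. For $s=1$ this is infinite Littlestone dimension. Classes may be partial, label spaces are arbitrary, and learners may be improper.

> **Theorem B (Exact Reconstruction).** Suppose that $\mathcal H$ has $s$ independent trees. Let $\mathcal A$ be a learner with sample size $m$ and error at most $\alpha$, and let $\gamma>0$. There are a realizable distribution $\mathcal D$, uniform on at least $1/\gamma$ instances, and a randomized map $\mathsf{Dec}$ from hypotheses to sets of instances, such that the following holds. If $S\sim\mathcal D^m$ has set of instances $X_S$, and $h\sim\mathcal A(S)$, then
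> $$\Pr[\mathsf{Dec}(h)\subseteq X_S]\ge1-\gamma,\qquad \mathbb E\,|\mathsf{Dec}(h)\cap X_S|\ge(1-2\alpha)s-\gamma .$$

Here $\gamma$ may be far smaller than $1/m$, so guessing cannot produce a training instance. For total binary classes, finite Littlestone dimension implies private learnability [10]. Every such class therefore either has a private learner, or forces every learner with error below $1/2$ to disclose training instances exactly.

**Remark 4 (Halfspaces).** For $a_1,\dots,a_s,t>0$, the halfspace $\sum_i x_i/a_i\le1$ contains $te_i$ exactly when $t\le a_i$. Binary search on the axes gives $s$ independent trees. So every learner for halfspaces in $\mathbb R^s$ memorizes essentially $(1-2\alpha)s$ examples on some distribution. For comparison, the maximum-margin halfspace is determined by $s+1$ examples.

For $\delta\in[0,1]$ define
$$\alpha^*(m,\delta)=\frac1{2(m+1)}\sum_{j=0}^m(1-j\delta)_+ .$$
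The *class of branches* [3, 15] has the infinite binary tree as its domain. Each concept is defined along one finite path from the root, and labels each vertex by the turn taken there.

> **Theorem C (The Exact Cost of Privacy).** Let $m\ge1$, $0\le\epsilon<\infty$ and $\delta\in[0,1]$. If $\mathcal H$ has infinite Littlestone dimension, then every $(\epsilon,\delta)$-differentially private learner with sample size $m$ has error at least $\alpha^*(m,\delta)$. The class of branches has a $(0,\delta)$-private learner with error $\alpha^*(m,\delta)$.

For $\delta\le1/m$ the optimum is $\frac12-\frac{m\delta}4$. For $\delta=1/k$ with an integer $k\le m$, it is $\frac{k+1}{4(m+1)}$. It never depends on $\epsilon$. The impossibility result in [15] is stated for accuracy $10^{-4}$, $\epsilon=10^{-3}$ and $\delta\le10^{-3}/m^2$. Theorems B and C are proved in Section 5.

**Remark 5 (Quantitative Bounds).** Our proof of Theorem A uses compactness and gives no explicit $n$. Thus Theorem C does not replace the $\Omega(\log^\star d)$ bound of [15] for finite Littlestone dimension $d$.

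### 1.2 Additional Related Work

**Canonical Theorems and Random Arrays.** Vlitas [25] proved a deterministic canonical theorem for level-aligned subtrees. Aldous [1] and Hoover [19] represented exchangeable arrays as functions of independent noise, and Kallenberg [20] did the same for arrays invariant under increasing maps. Other symmetries are treated in [6, 11]. We prove the version needed for closed subsets of binary trees in Section 4.1. Our padding of vertices by clusters is related to the conditioning on neighboring blocks used for linear orders by Dodos, Tyros and Valettas [12]. The repeated Cauchy–Schwarz step is the box-norm argument familiar from Gowers [16].

Tsankov [24], extending a theorem of Nessonov, decomposed the nonsingular actions of a broad family of permutation groups into actions induced from probability-preserving ones. Step 2 of Section 4.2 is an instance of that decomposition. We give a direct proof that identifies the pieces.

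**Memorization and Private Learning.** Livni and Moran [22] used a Ramsey argument to show that accurate learners for thresholds have unbounded divergence from any prior. Alon, Bassily and Moran [2] showed that total binary classes of infinite Littlestone dimension require $\Omega(1/\alpha)$ public examples. Memorization is known to be necessary in certain high-dimensional prediction tasks [8] and in stochastic convex optimization [5]. Moran, Shlimovich and Yan [23] recently separated online from private learning for partial classes. For their class they give an attack that returns fewer than $m2^m$ candidates, one of which is a training instance. Theorem B concerns different classes and returns the instances themselves.

## 2 Proof Overview and Technical Highlights

### 2.1 Privacy

We draw the target along a random branch, as in [15]. Planting changes the probability of a table by a factor that depends only on $q$ and $m$. A hypothesis computed from $B$ and *pure* noise is exponentially unlikely to beat guessing below the deepest published vertex. On a long branch the exponential bound outweighs the bounded factor. So an accurate learner must publish a deep example.

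The map $\mathsf F$ of Definition 1 recovers that example from the hypothesis. Under privacy, each example is published with probability at most about $\delta$. The best use of this allowance is to spread it over the $1/\delta$ deepest examples, which gives $\alpha^*(m,\delta)$.

### 2.2 The Ramsey Theorem

**Step 1: An Invariant Limit.** We cannot color inputs by their output distributions, because these range over a non-compact space. We color a finite closed set by the joint law of the likelihood ratios among all inputs inside it. These laws form a compact space and determine the algorithm up to equivalence. The Ramsey theorem of [15], applied to all types, gives a limit algorithm that is symmetric under the automorphisms of a countable tree.

**Step 2: The Published Set.** The limit's output space splits into disjoint pieces, one for each finite closed set $B$. An input $S$ reaches only pieces with $B\subseteq\bar S$.

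**Step 3: The Table.** On each piece the likelihoods form an invariant random array. We represent it as a function of independent variables indexed by closed sets. These variables become the table, and the representing function becomes the density of the planted pattern.

The difficulty particular to trees is that a common ancestor cannot be moved while its descendants stay fixed. We therefore move a vertex together with everything on one side of it.

## 3 Preliminaries

### 3.1 Combinatorics

We call left *side $0$* and right *side $1$*. A *finite tree* is a structure isomorphic to a closed subset of some $T_n$, with its two descendant relations. A *tree* is the union of an increasing sequence of finite trees. Parents, children and leaves of a finite closed set are taken within that set.

An *embedding* is an injection that preserves both descendant relations. It also preserves lowest common ancestors. There is at most one isomorphism between two finite trees.

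**Theorem 3 ([15, Theorem B]).** For all $d,j,k$ there is an $n$ such that every $k$-coloring of the $j$-subsets of $T_n$ has a subtree of depth $d$ on which sets of the same type have the same color. In particular, isomorphic closed $j$-sets in this subtree have the same color.

**The Homogeneous Tree.** An extension of a nonempty finite tree inserts a path with side trees immediately above each old vertex, and attaches a tree at each vacant side. Two extensions can be amalgamated by concatenating corresponding paths and joining corresponding attached trees under a new vertex. Any two finite trees can likewise be joined under a new root. Fraïssé's theorem [18] therefore gives a countable tree $\mathbb U$ with two properties:

- If $Z\subseteq Z'$ are finite trees, then every embedding $Z\to\mathbb U$ extends to $Z'$.
- Every isomorphism between finite closed subsets of $\mathbb U$ extends to an automorphism.

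Let $\Gamma$ be the automorphism group of $\mathbb U$, and let $\Gamma_B$ be the subgroup fixing $B$ pointwise.

**Flaps.** In a finite tree $Z$, the *flap* $W(a,b)$ consists of the vertex $a$ and its descendants on side $b$. The *$r$-fold stacking* replaces this flap by $r$ copies with top vertices $a_1,\dots,a_r$, where $a_{i+1}$ is the child of $a_i$ on side $1-b$. The former descendants of $a$ on side $1-b$ are attached on that side of $a_r$.

Let $\iota_i$ be the embedding of $Z$ that sends the flap to its $i$-th copy and fixes everything else. For $i<j$, the set $\iota_i(Z)\cup\iota_j(Z)$ is a copy of the $2$-fold stacking.

If $A$ is closed and $W(a,b)\cap A=\{a\}$, we call $b$ a *free side* of $a$ in $A$. In that case $A\setminus\{a\}$ is closed.

**Lemma 4.** If $A,C\subseteq Z$ are closed and $A\not\subseteq C$, then some $a\in A$ has a free side $b$ in $A$ with $W(a,b)\cap C=\emptyset$.

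*Proof.* Choose $a\in A\setminus C$ with no proper descendant in $A\setminus C$. Since $C$ is closed and $a\notin C$, there is a side $b$ on which $a$ has no descendant in $C$. By the choice of $a$, it has no descendant in $A$ on that side either. ∎

### 3.2 Comparing Algorithms

Let $P=(P_S)_{S\in I}$ be an algorithm with finitely many inputs, and put $\lambda=\sum_SP_S$. The *standard measure* $\rho_P$ is the image of $\lambda$ under $(dP_S/d\lambda)_{S\in I}$. It is a measure of mass $|I|$ on the simplex in $\mathbb R^I$. Such measures form a compact metrizable space under weak convergence.

For every finite measure $\mu$ dominating all $P_S$, and every continuous positively homogeneous $\varphi:[0,\infty)^I\to\mathbb R$,
$$\int\varphi\big((dP_S/d\mu)_{S\in I}\big)\,d\mu=\int\varphi\,d\rho_P.\tag{1}$$
Every continuous function on the simplex extends to such a $\varphi$.

**Lemma 5 (Le Cam [21]).** If $\rho_{P^j}\to\rho_P$ weakly and $\eta>0$, then $P^j$ and $P$ are $\eta$-equivalent for all large $j$.

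Appendix A gives the short proof.

### 3.3 Learning

A *mistake tree* on $T_n$ assigns to every vertex an instance and two distinct labels, one for each side. A branch, including a choice of side at its last vertex, determines a sequence of labeled examples. A class has infinite Littlestone dimension if it realizes all branches of arbitrarily deep mistake trees.

The population loss is $L_{\mathcal D}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$, where an undefined value counts as a mistake. A distribution is *realizable* if $\inf_{h\in\mathcal H}L_{\mathcal D}(h)=0$.

A learner is *$(\epsilon,\delta)$-differentially private* if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all samples $S,S'$ that differ in one example. This property is preserved by randomized post-processing.

## 4 A Canonical Ramsey Theory for Randomized Algorithms

### 4.1 Invariant Arrays

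Fix a finite closed $B\subseteq\mathbb U$. Throughout this subsection, all sets that index arrays are finite, closed and contain $B$, and all embeddings fix $B$ pointwise. An array $(X_A)_{A\subseteq\mathbb U}$ with values in standard Borel spaces is *$B$-invariant* if $(X_{\pi A})_A$ has the same law as $(X_A)_A$ for every $\pi\in\Gamma_B$.

**Proposition 6 (Representation).** Every $B$-invariant array has the same law as
$$\Big(f_A\big((\xi_C)_{B\subseteq C\subseteq A}\big)\Big)_A ,$$
where the $\xi_C$ are independent and uniform on $[0,1]$. The measurable function $f_A$ depends only on the isomorphism class of $A$ over $B$.

The array can be defined on any tree containing $B$. Embed its finite closed subsets into $\mathbb U$ and apply Kolmogorov's extension theorem. The resulting laws are preserved by embeddings.

**Padding.** Let $\mathbb K$ be the infinite complete binary tree with the distinguished branch $0101\cdots$. For a tree $R$, let $\mathbb K[R]$ be the result of attaching $R$ at the end of this branch. That is, all of $R$ lies below each branch vertex, on the side where the branch continues.

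Define $\Phi(\emptyset)=\mathbb K$. If a finite tree $Z$ has root $v$ and sides $Z_0,Z_1$, define $\Phi(Z)=\mathbb K[R]$, where $R$ has root $v$ and sides $\Phi(Z_0),\Phi(Z_1)$.

Thus $\Phi(Z)$ consists of a *top copy* of $\mathbb K$ and one *cluster* for each $v\in Z$. The cluster contains $v$ and the two copies of $\mathbb K$ directly beneath it. For closed $A\subseteq Z$, the top copy and the clusters of the vertices of $A$ form a copy of $\Phi(A)$. Let $\Phi_k(Z)$ be the finite closed subset obtained by keeping only the first $k$ levels of each copy of $\mathbb K$.

For $A\subseteq Z$ define
$$Y_A=(X_E)_{E\subseteq\Phi(A)},\qquad\mathcal F_{<A}=\sigma(Y_C:C\subsetneq A).$$
An embedding $Z\to Z'$ induces an embedding $\Phi(Z)\to\Phi(Z')$, so the joint laws of $Y$ are also preserved by embeddings. Note that $Y_A$ determines $X_A$ and every $Y_C$ with $C\subseteq A$.

**Boxes.** Fix $A\supsetneq B$. Let $N$ be the set of vertices of $A\setminus B$ that have a free side in $A$, and choose such a side $b(a)$ for each $a\in N$. Let $A^\square$ be obtained from $A$ by the $2$-fold stacking of every flap $W(a,b(a))=\{a\}$. It has an upper copy $a_1$ and a lower copy $a_2$ of each $a\in N$.

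For $\omega\in\{1,2\}^N$, let $A_\omega\subseteq A^\square$ be the copy of $A$ that uses the vertices $a_{\omega(a)}$. For bounded $f$ put
$$\square(f)=\mathbb E\prod_{\omega}f(Y_{A_\omega}).$$

**Lemma 7.** Let $A\subseteq Z$ with $Z$ finite, and let $f$ and the $g_C$ be bounded. If
$$\mathbb E\Big[f(Y_A)\prod_{C\subseteq Z,\ A\not\subseteq C}g_C(Y_C)\Big]\neq0,$$
then $\square(f)\ne0$.

*Proof.* We first describe a single step. Consider a product of bounded factors, each a function of one $Y_C$, and a flap $W$ disjoint from $B$. Write the product as $Q_0Q$, where $Q_0$ collects the factors whose index sets miss $W$. On the $r$-fold stacking, let $Q_i$ be the image of $Q$ under $\iota_i$. Invariance gives
$$\mathbb E[Q_0Q]=\mathbb E\Big[Q_0\cdot\frac1r\sum_{i=1}^rQ_i\Big],\qquad\mathbb E\Big(\frac1r\sum_{i=1}^rQ_i\Big)^2=\mathbb E[Q_1Q_2]+O(1/r).$$
By Cauchy–Schwarz, $\mathbb E[Q_0Q]\ne0$ implies $\mathbb E[Q_1Q_2]\ne0$. So we may delete the factors that miss $W$ and duplicate the others, and the expectation remains nonzero.

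We now process the vertices of $N$ one at a time. After processing $J\subseteq N$, we will have a product with nonzero expectation consisting of:

- the $2^{|J|}$ copies of $f$ obtained by doubling the vertices of $J$;
- extra factors, each of whose index sets misses a flap $W(a,b)$ with $a\in N\setminus J$ and $b$ a free side of $a$ in $A$.

For $J=\emptyset$ this follows from Lemma 4. The vertex it provides is outside $B$ because $B\subseteq C$.

Let $a\in N\setminus J$. If $a$ has only one free side, perform the step with $W(a,b(a))$. This duplicates every copy of $f$ and deletes the extra factors assigned to $a$.

Otherwise $a$ is a leaf of $A$. First perform the step with $W(a,1-b(a))$. This deletes the extra factors assigned to that flap and creates vertices $a_1,a_2$. Then perform the step with $W(a_2,b(a))$, which consists of $a_2$ and the old descendants of $a$ on side $b(a)$. This second flap is missed by the copies of $f$ that use $a_1$. It is also missed by both copies of every extra factor that missed $W(a,b(a))$. All of these are deleted, and the copies of $f$ that use $a_2$ are duplicated. So again $a$ has been doubled as required, and its extra factors are gone.

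In both cases the embeddings fix the other unprocessed vertices. Copies of the remaining extra factors therefore still miss their assigned flaps. When $J=N$ there are no extra factors, and the expectation is $\square(f)$. ∎

**Lemma 8.** If $f$ is bounded and $\mathbb E[f(Y_A)\mid\mathcal F_{<A}]=0$, then $\square(f)=0$.

*Proof.* Assume $|f|\le1$ and let $\gamma>0$. By martingale convergence there are $k$ and a function $f'$ of the entries inside $\Phi_k(A)$, with $|f'|\le1$ and $\mathbb E|f(Y_A)-f'(Y_A)|\le\gamma$. Then $|\square(f)-\square(f')|\le2^{|N|}\gamma$.

Identify $A$ with $A_{(2,\dots,2)}$. The tree $\Phi_k(A^\square)$ is obtained from $\Phi_k(A)$ by inserting the truncated cluster of $a_1$ immediately above each $a\in N$. Each inserted piece is a finite path with finite side trees.

In $\Phi(A)$, the copy of $\mathbb K$ immediately above $a$ has room for this piece below its first $k$ levels. Indeed, its branch turns both ways infinitely often and has infinite complete side trees. We obtain an embedding
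$$\psi:\Phi_k(A^\square)\to\Phi(A)$$
that is the identity on $\Phi_k(A)$. It sends the truncated cluster of $a_1$ into the cluster of the parent of $a$ in $A$, or into the top copy if $a$ is the root.

Let $\omega\ne(2,\dots,2)$, and choose a deepest $a$ with $\omega(a)=1$. The set $A_\omega$ uses neither $a_2$ nor the upper copy of a child of $a$. Hence $\psi(\Phi_k(A_\omega))$ avoids the cluster of $a$, and so it lies in $\Phi(A\setminus\{a\})$.

Transporting $\square(f')$ by $\psi$ therefore gives $\square(f')=\mathbb E[f'(Y_A)H]$, where $H$ is $\mathcal F_{<A}$-measurable and $|H|\le1$. Since $\mathbb E[f(Y_A)H]=0$, we get $|\square(f')|\le\gamma$. Now let $\gamma\to0$. ∎

*Proof of Proposition 6.* Fix a finite $Z$ and $B\subsetneq A\subseteq Z$. For bounded $f_0$, the difference $f_0(Y_A)-\mathbb E[f_0(Y_A)\mid\mathcal F_{<A}]$ is a function of $Y_A$. By Lemmas 7 and 8 and a monotone class argument, it is orthogonal to every bounded function of $(Y_C)_{C\subseteq Z,\,A\not\subseteq C}$. So the conditional law of $Y_A$ given these variables equals its conditional law given $\mathcal F_{<A}$.

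The latter is a probability kernel that depends only on the isomorphism class of $A$ over $B$. A kernel into a standard Borel space can be realized as a measurable function of its argument and a uniform variable. Choose one such function $R_A$ for each class, with $R_B$ realizing the law of $Y_B$. Define recursively
$$\tilde Y_A=R_A\big((\tilde Y_C)_{C\subsetneq A},\xi_A\big).$$
List the index sets in $Z$ in order of size. No set listed before $A$ contains $A$. So $\tilde Y$ and $Y$ have the same successive conditional laws, and hence the same law on $Z$. Finally, $\tilde Y_A$ is a function of $(\xi_C)_{C\subseteq A}$, and $X_A$ is a coordinate of $Y_A$. ∎

### 4.2 Arbitrary Algorithms: Proof of Theorem A

Fix $m,\Sigma,\eta$ and $d(\cdot)$. Suppose that for every $n$ there is a counterexample $\mathcal A_n$ on $T_n$. Write $I(Z)=(Z\times\Sigma)^m$ and $\mathcal I=I(\mathbb U)$.

**Step 1: An Invariant Limit.** Let $Z_1\subseteq Z_2\subseteq\cdots$ be nonempty finite closed sets with union $\mathbb U$.

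To each nonempty closed $Z\subseteq T_n$ attach the standard measure of $\mathcal A_n$ on $I(Z)$. For isomorphic sets, these measures lie in the same compact metric space. Partition each such space into finitely many parts of diameter at most $1/j$, and color $Z$ by its part. Color non-closed sets arbitrarily.

Apply Theorem 3 once for each size up to $j$. This gives $n_j$ and an embedding $\kappa_j:Z_j\to T_{n_j}$ under which isomorphic closed subsets of size at most $j$ have standard measures within $1/j$.

Let $P^j_S$ be the law of $\mathcal A_{n_j}(\kappa_jS)$ for $S\in I(Z_j)$. For other $S\in\mathcal I$, let it be any law on the same space. Fix weights $w_S>0$ with sum $1$, and put $\mu^j=\sum_Sw_SP^j_S$. Under $\mu^j$, the vector $(dP^j_S/d\mu^j)_{S\in\mathcal I}$ is a random element of the compact space $\prod_S[0,1/w_S]$. Pass to a subsequence along which it converges in law, to a random vector $L$.

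We have $\mathbb EL_S=1$ for all $S$, and $\sum_Sw_SL_S\le1$ almost surely. This sum has mean $1$, so it equals $1$ almost surely.

Let $\Omega$ be the set of nonzero vectors $x\in[0,\infty)^{\mathcal I}$ modulo positive scalars. Give it the $\sigma$-algebra generated by the sets $\{x_S>0\}$ and the ratios $x_R/x_S$ on them. The group $\Gamma$ acts on $\Omega$ by $(\pi x)_{\pi S}=x_S$.

Let $\mu$ be the law of the class of $L$. The normalization $\sum_S w_SL_S=1$ makes $L$ a function on $(\Omega,\mu)$. Put $P_S=L_S\,\mu$, so that $\mu=\sum_Sw_SP_S$. By (1), for every nonempty finite closed $Z$,
$$\rho_{(P^j_S)_{S\in I(Z)}}\longrightarrow\rho_{(P_S)_{S\in I(Z)}}.\tag{2}$$

We claim that
$$\pi_*P_S=P_{\pi S}\qquad\text{for all }\pi\in\Gamma.\tag{3}$$
By (2) and the choice of $\kappa_j$, every $\varphi$ as in (1) satisfies
$$\mathbb E\varphi\big((L_R)_{R\in I(Z)}\big)=\mathbb E\varphi\big((L_{\pi R})_{R\in I(Z)}\big).$$
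Take $Z\supseteq\bar S$ and $\varphi(x)=x_S\,\theta((x_R/x_S)_R)$, where $\theta$ is bounded and continuous and $\varphi=0$ when $x_S=0$. It follows that $(x_R/x_S)_R$ under $P_S$ has the same law as $(x_{\pi R}/x_{\pi S})_R$ under $P_{\pi S}$. Both measures in (3) are concentrated on $\{x_{\pi S}>0\}$, where these ratios generate the $\sigma$-algebra. This proves (3).

**Step 2: The Published Set.** By (3), $\pi_*\mu$ and $\mu$ have the same null sets. So $\Gamma$ acts on $L^2(\mu)$ by the unitary maps
$$\pi u=\sqrt{d\pi_*\mu/d\mu}\cdot(u\circ\pi^{-1}).$$
They preserve nonnegativity and satisfy $\pi_*(u^2\mu)=(\pi u)^2\mu$. From now on, subsets of $\Omega$ are taken modulo null sets.

For a finite closed $B$, let $H_B$ be the cone of nonnegative vectors fixed by $\Gamma_B$. It is closed under convergent countable sums, so its members have a largest support $U_B$. We have $U_C\subseteq U_B$ for $C\subseteq B$, and $\pi U_B=U_{\pi B}$. Define
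$$\Omega_B=U_B\setminus\bigcup_{C\subsetneq B}U_C ,$$
where $C$ ranges over closed sets. Then $\pi\Omega_B=\Omega_{\pi B}$. Multiplying a vector of support $U_B$ by the indicator of $\Omega_B$ gives $u_B\in H_B$ with support exactly $\Omega_B$.

**Lemma 9.** The sets $\Omega_B$ are pairwise disjoint.

*Proof.* It suffices to show that $\langle u_B,u_C\rangle=0$ whenever $B\not\subseteq C$. Let $Z$ be the closure of $B\cup C$. By Lemma 4, some $a\in B$ has a free side $b$ in $B$ whose flap in $Z$ misses $C$.

Put $B'=B\setminus\{a\}$, and let $O$ be the orbit of $a$ under $\Gamma_{B'}$. For $x=\pi a$ with $\pi\in\Gamma_{B'}$, put $u_x=\pi u_B$. This is well defined because $\Gamma_B$ fixes $u_B$. For a finite $J\subseteq O$, let $\bar u_J$ be the average of $u_x$ over $J$.

We first show that $\langle u_x,u_y\rangle$ has a single value $c$ over all distinct $x,y\in O$. It depends only on the $\Gamma_{B'}$-orbit of the unordered pair.

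Suppose that $a$ has a child in $B$. Then $x$ and $y$ are both ancestors of this child, and $B'\cup\{x,y\}$ is the $2$-fold stacking of $B$ at $a$. So there is only one orbit of pairs.

Suppose that $a$ is a leaf of $B$. Then $O$ consists of all descendants of its parent on the side of $a$, or of all of $\mathbb U$ if $B'=\emptyset$. There are three orbits: left pairs, right pairs and incomparable pairs. Let their inner products be $c_0,c_1,c_\perp$.

Fix a side $i$. Choose disjoint $r$-sets $J,J',J''\subseteq O$ such that $J\cup J'$ and $J\cup J''$ are chains that always turn to side $i$, and every vertex of $J'$ is incomparable with every vertex of $J''$. Then $\|\bar u_J-\bar u_{J'}\|^2$ and $\|\bar u_J-\bar u_{J''}\|^2$ are $O(1/r)$, whereas
$$\|\bar u_{J'}-\bar u_{J''}\|^2=2(c_i-c_\perp)+O(1/r).$$
Letting $r\to\infty$ gives $c_i=c_\perp$, as required.

It follows that all nonempty finite $J,J'\subseteq O$ satisfy
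$$\|\bar u_J-\bar u_{J'}\|^2\le(\|u_B\|^2-c)\Big(\frac1{|J|}+\frac1{|J'|}\Big).$$
So $\bar u_J$ converges to a single vector $\bar u$ as $|J|\to\infty$. This vector lies in $H_{B'}$, and therefore vanishes on $\Omega_B$. Hence $\|\bar u\|^2=c=\langle u_B,\bar u\rangle=0$.

Finally, embed the $r$-fold stacking of $Z$ at $W(a,b)$ into $\mathbb U$ so that $\iota_1$ is the inclusion. Each $\iota_i$ extends to an automorphism fixing $B'\cup C$. Thus $\langle u_{a_i},u_C\rangle=\langle u_B,u_C\rangle$ for all $i$. Averaging and letting $r\to\infty$ gives $\langle u_B,u_C\rangle=\langle\bar u,u_C\rangle=0$. ∎

For each non-null $\Omega_B$, choose a probability measure $\mu_B$ equivalent to $\mu|_{\Omega_B}$, in such a way that $\pi_*\mu_B=\mu_{\pi B}$. To do so, normalize $u_B^2\mu$ for one $B$ in each orbit and transport it. This is consistent because an automorphism mapping $B$ onto itself fixes $B$ pointwise. We omit null pieces below.

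By (3), $\sqrt{L_S}\in H_{\bar S}$. So $P_S$ is concentrated on $U_{\bar S}=\bigcup_{B\subseteq\bar S}\Omega_B$. Lemma 9 and (3) now give densities $X^B_S\ge0$ with
$$P_S=\sum_{B\subseteq\bar S}X^B_S\,\mu_B,\qquad X^{\pi B}_{\pi S}\circ\pi=X^B_S\quad\mu_B\text{-almost everywhere}.\tag{4}$$

**Step 3: The Table.** Fix one $B$ in each orbit. For closed $A\supseteq B$, let $X_A$ be the finite tuple $(X^B_S)_{S:\,\bar S=A}$. By (4), this array is $B$-invariant under $\mu_B$. Apply Proposition 6, and transport the result along the orbit of $B$.

We obtain nonnegative functions $f_{S,B}$ of $(\xi_C)_{B\subseteq C\subseteq\bar S}$ that depend only on the isomorphism type of $(S,B)$. For each $B$, the family $(f_{S,B}(\xi))_S$ has the same law as $(X^B_S)_S$ under $\mu_B$. Set both equal to zero when $B\not\subseteq\bar S$. In particular, $\sum_B\int f_{S,B}=1$.

On a finite closed $Z\subseteq\mathbb U$, let $\mathcal M_\infty(S)$ output a set $B$ and a $[0,1]$-valued table $\xi$ with density $f_{S,B}(\xi)$. The reference measure is counting measure times Lebesgue measure. For every $\varphi$ as in (1),
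$$\sum_{B\subseteq Z}\int\varphi\big((f_{S,B}(\xi))_{S\in I(Z)}\big)\,d\xi=\sum_{B\subseteq Z}\int\varphi\big((X^B_S)_{S\in I(Z)}\big)\,d\mu_B .$$
The measures $\mu_B$ are mutually singular, so $\mathcal M_\infty$ and $(P_S)_{S\in I(Z)}$ have the same standard measure.

Let $f^q_{S,B}$ be obtained by averaging $f_{S,B}$ over each cell of the grid of side $1/q$. There are finitely many types of $(S,B)$, so we can fix $q$ with
$$\sum_B\|f_{S,B}-f^q_{S,B}\|_1\le\eta/2\qquad\text{for all }S.$$
This $q$ does not depend on $Z$.

Under the densities $f^q_{S,B}$, the position of each entry within its grid interval is independent noise. Discarding it gives a $0$-equivalent mechanism $\mathcal M$ with alphabet $[q]$. It is canonical, because its density involves only the entries $C\subseteq\bar S$ and depends only on the type. So $\mathcal M$ is $\eta/2$-equivalent to $\mathcal M_\infty$ on every $Z$.

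Now let $Z$ be a copy of $T_{d(q)}$. By (2) and Lemma 5, for large $j$ in our subsequence, $\mathcal A_{n_j}$ on the subtree $\kappa_j(Z)$ is $\eta/2$-equivalent to $\mathcal M_\infty$. It is therefore $\eta$-equivalent to $\mathcal M$. This contradicts the choice of $\mathcal A_{n_j}$ and proves Theorem A. ∎

## 5 Memorization and Impossibility Results for Learning

**Setting Up.** Suppose that $\mathcal H$ has $s$ independent trees, and let $\mathcal A$ be a learner with sample size $m$. Fix $0<\eta<1/2$. For each $q$, choose $D=D(q)\ge\max\{m,1/\eta\}$ with
$$q^{4^m}\cdot2^s(sD+1)^m\cdot s\,e^{-2\eta^2D}\le\eta.\tag{5}$$
Let $n$ be given by Theorem A for $\Sigma=[s]\times\{0,1\}$ and $d(q)=s+D(q)$.

Take $s$ independent mistake trees on $T_n$. Read $(v,(i,b))$ as the instance at $v$ in the $i$-th tree, with the label of side $b$. This makes $\mathcal A$ an algorithm on $T_n$. Let $T',q,\mathcal M$ be given by Theorem A, with maps $\mathsf F,\mathsf G$ as in Definition 1.

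Choose distinct vertices $r_1,\dots,r_s$ at depth $s$ in $T'$. Given $\beta=(\beta^i_\ell)\in\{0,1\}^{s\times D}$, put $v^i_1=r_i$, and let $v^i_{\ell+1}$ be the child of $v^i_\ell$ in $T'$ on side $\beta^i_\ell$. Let $\mathcal D_\beta$ be uniform on the $sD$ examples $(v^i_\ell,(i,\beta^i_\ell))$.

Independence of the trees makes $\mathcal D_\beta$ realizable. Its instances are distinct. Indeed, given two of its examples, one of them can take either of its two labels while the other keeps its label.

For a sample $S$ from $\mathcal D_\beta$, the closure $\bar S$ consists of the vertices of $S$ and some of the $s-1$ lowest common ancestors of distinct $r_i$. For $B\subseteq\bar S$, let $t_i$ be the largest $\ell$ with $v^i_\ell\in B$, and let $t_i=0$ if there is none.

### 5.1 Only Published Examples Help

**Lemma 10.** Let $\beta$ be uniform, $S\sim\mathcal D_\beta^m$ and $(B,\xi)\sim\mathcal M(S)$. Then
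$$\mathrm{err}(\mathcal A)\ge\frac1{2s}\sum_{i=1}^s\mathbb E\Big[1-\frac{t_i}D\Big]-3\eta .$$

*Proof.* Let $h=\mathsf G(B,\xi)$. Call the outcome *bad* if, for some $i$, the hypothesis $h$ makes fewer than $(D-t_i)/2-\eta D$ mistakes on the $D$ examples from the $i$-th tree.

The *address* of $B$ lists the pairs $(i,\ell)$ with $v^i_\ell\in B$, and the common ancestors of distinct $r_i$ that lie in $B$. At most $2^s(sD+1)^m$ addresses occur. An address $a$ determines the numbers $t_i$, and together with $\beta$ it determines the set $B=B_a(\beta)$.

At most $4^m$ entries of the table are planted. So, given $\beta$, the probability of the output $(B_a(\beta),\xi)$ is at most $q^{4^m}$ times the uniform probability of $\xi$. Hence
$$\Pr[\text{bad}]\le q^{4^m}\sum_a\Pr\big[\mathsf G(B_a(\beta),\xi')\text{ is bad}\big],$$
where $\xi'$ is a uniform table independent of $\beta$.

Fix $a$ and $i$. Condition on $\mathsf G(B_a(\beta),\xi')$ and on $\beta^i_1,\dots,\beta^i_{t_i}$. The later bits of $\beta^i$ remain independent and uniform. Reveal them in order. The instance at $v^i_\ell$ is determined by the earlier bits, and $\beta^i_\ell$ chooses between two distinct labels. So each $\ell>t_i$ is a mistake with conditional probability at least $1/2$.

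By the Azuma–Hoeffding inequality, there are too few mistakes with probability at most $e^{-2\eta^2D}$. By (5), $\Pr[\text{bad}]\le\eta$.

Outside the bad event, $L_{\mathcal D_\beta}(h)\ge\frac1{2s}\sum_i(1-t_i/D)-\eta$. Replacing $h$ by $\mathcal A(S)$ changes the expected loss by at most $\eta$. ∎

### 5.2 Reconstruction: Proof of Theorem B

Take $\eta=\min\{\gamma,1\}/(7s)$. Since $1-t_i/D\ge\mathbf 1[t_i=0]$, Lemma 10 gives
$$\mathbb E\,|\{i:t_i>0\}|\ge(1-2\alpha-6\eta)s .$$
The decoder applies $\mathsf F$ to the hypothesis and obtains a pair $(B,\xi)$. For each $i$ such that $B$ contains $r_i$ or a descendant of $r_i$, it takes a deepest such vertex and returns its instance in the $i$-th tree. It does not use $\beta$.

If $(B,\xi)$ were distributed exactly as $\mathcal M(S)$, the decoder would return $|\{i:t_i>0\}|$ distinct instances, all in $X_S$. For every $S$, the actual distribution is within $\eta$ of this one. So $\mathsf{Dec}(h)\subseteq X_S$ with probability at least $1-\eta$ for every $\beta$, and on average over $\beta$,
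$$\mathbb E|\mathsf{Dec}(h)\cap X_S|\ge(1-2\alpha-7\eta)s\ge(1-2\alpha)s-\gamma .$$
Fix a $\beta$ attaining at least the average, and take $\mathcal D=\mathcal D_\beta$. ∎

### 5.3 Privacy: Proof of Theorem C

**Lower Bound.** Take $s=1$ and drop the index $i$. With probability at least $1-m^2/D$, the sample has distinct levels $\ell_1>\dots>\ell_m$. Condition on this event and put $\ell_{m+1}=0$.

Let $v$ be a vertex of $S$. Replace its example by any other example in the support of $\mathcal D_\beta$, obtaining $S'$. Chains are closed, so $v\notin\bar{S'}$, and $\mathcal M(S')$ never publishes $v$. The algorithm $\mathsf F\circ\mathcal A$ is $(\epsilon,\delta)$-private and within $\eta$ of $\mathcal M$ on both inputs. Therefore
$$\Pr[\mathcal M(S)\text{ publishes }v]\le\delta':=\delta+(1+e^\epsilon)\eta .$$

Let $J$ be the least $j$ with $v_{\ell_j}\in B$, and let $J=m+1$ if $B=\emptyset$. Then $t=\ell_J$. A union bound gives $\Pr[J\le j]\le j\delta'$ for $j\le m$, so
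$$\mathbb EJ=\sum_{j=0}^m\Pr[J>j]\ge\sum_{j=0}^m(1-j\delta')_+ .$$

The type of $S$ is determined by the order in which the levels appear and by the bits $\beta_{\ell_1},\dots,\beta_{\ell_m}$. These are independent of the set of levels. Since $\mathcal M$ is canonical, $J$ is also independent of the set of levels. That set is a uniform $m$-subset of $[D]$, so $\mathbb E\ell_j=(D+1)(1-\frac j{m+1})$. It follows that
$$\mathbb E\Big[1-\frac tD\Big]\ge\frac{\mathbb EJ}{m+1}-\frac1D .$$
Remove the conditioning and apply Lemma 10, using $1/D\le\eta$. This gives
$$\mathrm{err}(\mathcal A)\ge\frac1{2(m+1)}\sum_{j=0}^m(1-j\delta')_+-(m^2+4)\eta .$$
Letting $\eta\to0$ proves the lower bound.

**A Matching Learner.** For $j\in[m]$ put $p_j=\min\{1,j\delta\}-\min\{1,(j-1)\delta\}$. These numbers are nonincreasing and at most $\delta$.

The learner sorts its examples by decreasing depth, breaking ties by position. It selects the $j$-th example with probability $p_j$, and selects nothing with the remaining probability. If it selects $(v,y)$, it labels $v$ by $y$ and labels each ancestor of $v$ by the side on which $v$ lies. All remaining vertices receive the value of one fair coin.

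*Privacy.* When one example is replaced, the other examples whose ranks change all move in the same direction. So either none of them loses selection probability, or none of them gains it. In the first case only the removed example loses mass. In the second case only the new example gains mass. Either way, the total variation distance between the selections is at most $\delta$. The hypothesis is a post-processing of the selection.

*Utility.* A realizable distribution is supported on one branch. If the $j$-th example is selected, a test point is labeled correctly unless it is strictly deeper than that example. By exchangeability, this happens with probability at most $j/(m+1)$, and the coin then errs with probability $1/2$.

Let $J$ be the selected rank, with $J=m+1$ if nothing is selected. Then $\Pr[J>j]=(1-j\delta)_+$ for $0\le j\le m$. The error is therefore at most $\frac{\mathbb EJ}{2(m+1)}=\alpha^*(m,\delta)$. ∎

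## A Additional Proofs

*Proof of Lemma 5.* Partition the simplex into finitely many Borel cells of $\ell_\infty$-diameter at most $\gamma$, with $\rho_P$-null boundaries. Let $\hat P$ be the post-processing of $P$ that reports the cell containing $(dP_S/d\lambda)_{S\in I}$.

Given a cell, resample the output from $\lambda$ conditioned on that cell. This replaces each density $dP_S/d\lambda$ by its average over the cell, which changes it by at most $\gamma$. So $P$ and $\hat P$ are $\gamma|I|$-equivalent. The same holds for $P^j$ and $\hat P^j$.

For each cell $E$, weak convergence gives
$$\hat P^j_S(E)=\int_Ex_S\,d\rho_{P^j}\longrightarrow\int_Ex_S\,d\rho_P=\hat P_S(E).$$
Hence $P^j$ and $P$ are $(2\gamma|I|+o(1))$-equivalent. Take $\gamma<\eta/(2|I|)$. ∎
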